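\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\score}[1]{\mathit{sc}(#1)}
\newcommand{\fm}[1]{\mathit{fam}(#1)}
\newcommand{\freq}[1]{\mathit{fr}(#1)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mods}{\mathcal{M}}
\newcommand{\E}{\mathrm{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Occam's Razor for Itemsets in One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A useful quality measure for itemsets should keep the patterns that are needed
to explain the data and discard the rest. The main theorem of Tatti's
\emph{Probably the Best Itemsets} says that his model-based score does this in
the limit: it tends to $1$ on the itemsets of the smallest correct model and to
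$0$ on all others. The original proof relies on the limit theory of maximum
likelihood estimates.

We give a short proof that needs no limit theorem. One application of
$\log(1+x) \le x$ bounds the likelihoods of all models at once in terms of
Pearson's statistic, and Markov's inequality finishes the argument.
Distributions with zero probabilities need no separate treatment. The same
bound gives the rate of convergence, almost sure convergence, and a version of
the theorem for the exact posterior.
\end{abstract}

\noindent\textbf{Keywords:} Itemset mining, exponential models, BIC,
consistency, Hellinger distance

\section{Introduction}

Mining all frequent itemsets usually produces far too many patterns, most of
which are consequences of a few dependencies. Tatti~\cite{tatti} proposed a
score that removes this redundancy. Each family of itemsets is identified with
an exponential model, each model is weighted by the BIC estimate of its
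posterior probability, and an itemset receives the total weight of the models
that use it. The central guarantee for this score, Theorem~7 in~\cite{tatti},
is a form of Occam's razor: with enough data, the score picks out exactly the
itemsets of the smallest model that contains the true distribution.

\begin{example}
\label{ex:copy}
In the opening example of~\cite{tatti}, item $a_2$ is a copy of a non-constant
item $a_1$, and there are no other dependencies. The smallest correct model
uses the singletons and the pair $a_1a_2$, so the theorem says that all proper
supersets of $a_1a_2$ are eventually discarded. Note that transactions in which
$a_1$ and $a_2$ differ have probability $0$. No finite parameter vector
produces this distribution. It belongs to the model only as a limit.
\end{example}

The proof in~\cite{tatti} analyses the maximum likelihood estimate of each
competing model. If the competitor is incorrect, its normalized log-likelihood
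ratio converges to a negative Kullback--Leibler divergence. If it is correct,
Wald's theorem~\cite{wald} supplies a $\chi^2$ limit. The latter is a
substantial result about regular parametric families, and it takes further work
to apply it to limit distributions such as the one in Example~\ref{ex:copy}.

Our approach is to leave the estimates alone. We bound the likelihood of
\emph{every} distribution by an expression whose only random part is Pearson's
statistic $Z$, which compares the data with the true distribution and does not
depend on any model.

\begin{example}
Consider two independent items. Adding $a_1a_2$ to the independence model
divides the BIC weight by $\sqrt{N}$, where $N$ is the number of transactions.
We will see that no distribution can beat the likelihood of the true one by
more than a factor $e^{2Z}$. Hence the score of $a_1a_2$ is at most
$e^{2Z}/\sqrt{N}$. The mean of $Z$ is at most $3$ for every $N$, so the score
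tends to $0$ in probability.
\end{example}

The general case is no harder, because the same bound contains a second factor
that eliminates the incorrect models. The only facts from probability that we
use are the variance of a binomial variable and Markov's inequality. The bound
itself is a finite version of a known device for likelihood
ratios~\cite{gassiat,gvh,vdg}. Our contribution is the observation that, in
this form, it proves the whole theorem.

We recall the score in Section~\ref{sec:score} and give the complete proof in
Section~\ref{sec:razor}. Section~\ref{sec:further} states further consequences
of the bound. These are not needed for the main theorem, and we prove them in
the Appendix. Section~\ref{sec:related} compares our argument with earlier
ones, and Section~\ref{sec:conclusions} closes the paper.

\section{Scoring Itemsets with Exponential Models}
\label{sec:score}

In this section we fix the notation. The models and the score are those
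of~\cite{tatti}.

There are $K$ items $a_1, \ldots, a_K$. An \emph{itemset} is a set of items and
a \emph{transaction} is a vector $t \in \{0,1\}^K$. We set $S_X(t) = 1$ if
$t_i = 1$ for all $a_i \in X$, and $S_X(t) = 0$ otherwise. The dataset $D$
consists of $N$ transactions drawn independently from a distribution $p$. We
write $q_D$ for its empirical distribution and
$\freq{X} = \sum_t q_D(t) S_X(t)$ for the frequency of $X$. The likelihood of a
distribution $q$ is $q(D) = \prod_{t \in D} q(t)$. All logarithms are natural.

Let $\F$ be a family of itemsets that contains the singletons and is closed
under taking subsets. The \emph{exponential model} $M$ with $\fm{M} = \F$
consists of the distributions
\begin{equation}
\label{eq:form}
	q_r(t) = \exp\Big(\sum_{X \in \F} r_X S_X(t)\Big)
\end{equation}
together with all their limits. In particular, $M$ is compact. The coefficient
$r_\emptyset$ is fixed by normalization, which leaves a vector $r$ of
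$k(M) = |\F| - 1$ free parameters.

Let $\mods$ be any collection of such models, for instance all of them or only
the decomposable ones. It is necessarily finite. With a uniform prior on
$\mods$, the BIC estimate~\cite{schwarz} of the posterior is
\begin{equation}
\label{eq:bic}
	P(M \mid D) = \frac{w(M)}{\sum_{M' \in \mods} w(M')},
	\qquad\text{where}\qquad
	w(M) = N^{-k(M)/2} \max_{q \in M} q(D),
\end{equation}
and the \emph{score} of an itemset is
\[
	\score{X} = \sum_{M \in \mods \,:\, X \in \fm{M}} P(M \mid D).
\]
We call $M \in \mods$ the \emph{smallest correct model} if $p \in M$ and every
other $M' \in \mods$ with $p \in M'$ satisfies $|\fm{M'}| > |\fm{M}|$.

Finally, we need the Hellinger distance $h$ and Pearson's statistic $Z$,
\[
	h(p,q)^2 = \sum_t \big(\sqrt{q(t)} - \sqrt{p(t)}\big)^2,
	\qquad
	Z = Z(p) = N \sum_{t \,:\, p(t) > 0} \frac{(q_D(t) - p(t))^2}{p(t)}.
\]

\section{Occam's Razor}
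\label{sec:razor}

We now state the main theorem, bound the likelihood of a single distribution,
and sum that bound over the models.

\subsection{Statement of the Theorem}

The following is Theorem~7 of~\cite{tatti} with an error bound added. As in the
original proof, the posterior is the one in Eq.~\ref{eq:bic} and the
convergence is in probability. We treat almost sure convergence and the exact
posterior in Section~\ref{sec:further}.

\begin{theorem}
\label{thr:occam}
Let $M$ be the smallest correct model. As $N \to \infty$, the score $\score{X}$
converges in probability to $1$ if $X \in \fm{M}$, and to $0$ otherwise.
Moreover, whenever $p(D) > 0$, every score is within $Ce^{2Z}/\sqrt{N}$ of its
limit, where $C$ depends only on $p$ and $\mods$.
\end{theorem}

\subsection{Bounding the Likelihood}

The proof rests on the following deterministic inequality.

\begin{lemma}
\label{lem:bound}
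Let $p$ and $q$ be any distributions, and let $D$ be any dataset of $N$
transactions with $p(D) > 0$. Then
\[
	q(D) \le p(D) \exp\big(2Z(p) - N h(p,q)^2/2\big).
\]
\end{lemma}

\begin{proof}
We may assume that $q(D) > 0$. Define two functions of $t$: let
$u = \sqrt{q} - \sqrt{p}$, and let $v = (q_D - p)/\sqrt{p}$ where $p > 0$ and
$v = 0$ elsewhere. Then $\sum u^2 = h(p,q)^2$ and $\sum v^2 = Z(p)/N$. Both $p$
and $(\sqrt{p} + u)^2$ sum to $1$, so $\sum 2u\sqrt{p} = -\sum u^2$. Using
$\log(1 + x) \le x$ and then $(2v - u)^2 \ge 0$, we get
\[
\begin{split}
	\frac{1}{N} \log \frac{q(D)}{p(D)}
	&= \sum_{q_D > 0} 2 q_D \log\Big(1 + \frac{u}{\sqrt{p}}\Big)
	\le \sum_{p > 0} 2u \frac{q_D}{\sqrt{p}}
	= \sum 2u(v + \sqrt{p}) \\
	&= \sum (2uv - u^2)
	\le \sum (2v^2 - u^2/2). \qedhere
\end{split}
\]
\end{proof}

\subsection{Summing over the Models}

\begin{proof}[Proof of Theorem~\ref{thr:occam}]
Assume that $p(D) > 0$, which holds with probability $1$. Every score differs
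from its claimed limit by at most $1 - P(M \mid D)$. Since $p \in M$, we have
$w(M) \ge N^{-k(M)/2} p(D)$. Writing $\delta(M') = \min_{q \in M'} h(p,q)^2$,
we obtain from Lemma~\ref{lem:bound} that
\[
	1 - P(M \mid D)
	\le \sum_{M' \ne M} \frac{w(M')}{w(M)}
	\le e^{2Z} \sum_{M' \ne M} N^{(k(M) - k(M'))/2} \, e^{-N\delta(M')/2}.
\]
The last sum is not random. In each of its terms, either $k(M') > k(M)$, or
$p \notin M'$ and hence $\delta(M') > 0$ by compactness. So the sum is at most
$C/\sqrt{N}$, which proves the error bound.

The count $Nq_D(t)$ is binomial with variance $Np(t)(1 - p(t))$, so
$\E Z = \sum_{p(t) > 0} (1 - p(t)) < 2^K$. By Markov's inequality,
$Z \le \frac18 \log N$ with probability at least $1 - 2^{K+3}/\log N$. On this
event the error is at most $CN^{-1/4}$.
\end{proof}

The proof never used the form in Eq.~\ref{eq:form}, only the fact that the
models are closed. Since $Z$ has bounded mean, it shows that the error is
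$O(N^{-1/2})$ in probability. This rate cannot be improved.

\begin{example}
Suppose that $X \notin \fm{M}$ and that some $M' \in \mods$ has
$\fm{M'} = \fm{M} \cup \{X\}$. Then $M \subseteq M'$, so
$w(M') \ge w(M)/\sqrt{N}$. Consequently $\score{X} \ge P(M \mid D)/\sqrt{N}$,
where $P(M \mid D)$ tends to $1$.
\end{example}

\section{Further Uses of the Bound}
\label{sec:further}

The statement in~\cite{tatti} names neither a mode of convergence nor a prior
for the parameters. In this section we show that Lemma~\ref{lem:bound} also
handles the stronger readings that this leaves open.

\subsection{Almost Sure Convergence}

The error bound depends on the data only through $Z$, so almost sure
convergence needs nothing more than a pathwise estimate for this one variable.

\begin{theorem}
\label{thr:as}
Let $D$ consist of the first $N$ terms of an infinite sequence of independent
transactions drawn from $p$. Then $Z = o(\log N)$ almost surely. Consequently,
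the convergence in Theorem~\ref{thr:occam} holds almost surely.
\end{theorem}

We also recover the companion result, Theorem~6 of~\cite{tatti}, which says
that the selected itemsets suffice to reconstruct $p$. The maximum entropy
principle used there is not needed.

\begin{corollary}
\label{cor:derive}
Let $M$ be an exponential model containing $p$. The likelihood has a unique
maximizer $p^*$ in $M$, and $p^*$ is determined by the frequencies of the
itemsets in $\fm{M}$. Almost surely, $h(p,p^*)^2 \le 4Z/N$, and hence
$p^* \to p$.
\end{corollary}

\subsection{The Exact Posterior}

Let us now give each model $M$ a prior density $\pi_M$ on $\mathbb{R}^{k(M)}$,
and replace the weight $w(M)$ in Eq.~\ref{eq:bic} with the integral that it is
meant to approximate,
\[
	\bar{w}(M) = \int q_r(D) \, \pi_M(r) \, dr.
\]
No Laplace approximation is needed for these weights. We apply
Lemma~\ref{lem:bound} twice, the second time with $p$ and $q$ exchanged.

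\begin{theorem}
\label{thr:exact}
Let $M$ be the smallest correct model. Assume that $p(t) > 0$ for all $t$ and
that all prior densities are continuous and positive. Then the score computed
from $\bar{w}$ converges almost surely to $1$ if $X \in \fm{M}$, and to $0$
otherwise.
\end{theorem}

Theorem~\ref{thr:occam} holds for every $p$, whereas here we ask $p$ to be
positive. Without this assumption the statement for the exact posterior is
false, even for standard priors.

\begin{example}
\label{ex:boundary}
Let $K = 2$ and $p(0,0) = 1$. There are two models, the independence model $M$
and the full model $M'$, and $M$ is the smallest correct one. In $M$, let the
two margins be independent and uniform. In $M'$, use the Dirichlet prior with
all four parameters equal to $1/2$, under which $q(0,0)$ has the
$\mathrm{Beta}(1/2, 3/2)$ distribution. Both priors have continuous positive
densities in the coordinates $r$. All transactions equal $(0,0)$, so
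\[
	\bar{w}(M) = \frac{1}{(N+1)^2}
	\qquad\text{and}\qquad
	\bar{w}(M') = \frac{\Gamma(N + 1/2)}{\Gamma(1/2)\,\Gamma(N + 2)}
	\sim \frac{N^{-3/2}}{\Gamma(1/2)}.
\]
The exact score of $a_1a_2$ therefore tends to $1$, although
$a_1a_2 \notin \fm{M}$.
\end{example}

\section{Related Work}
\label{sec:related}

The score and its convergence are due to Tatti~\cite{tatti}. The underlying
phenomenon, consistency of Schwarz's criterion~\cite{schwarz}, is classical.
Haughton~\cite{haughton} proved it for exponential families, and
Nishii~\cite{nishii} proved almost sure versions for regular models. The usual
proofs have two asymptotic parts: a law of large numbers for the incorrect
models, and an expansion or a limit theorem for the correct ones. The same
division is found in work on singular models, such as that of Drton and
Plummer~\cite{drton} and the recent paper of Nguyen and Hirose~\cite{nguyen}.
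The latter also avoids singular parametrizations by working directly with the
fitted distributions.

On finite alphabets more elementary tools are available. Controlling the
overfit through the deviations of empirical counts, typically by bounding a
Kullback--Leibler divergence with a $\chi^2$ distance, is a standard step in
selecting Markov chains and Markov random fields~\cite{shields,talata}. Fields
with zero probabilities are treated in~\cite{leonardi}. The shortest proof of
Theorem~\ref{thr:occam} that we can assemble from these tools writes the
log-likelihood ratio as $N \mathit{KL}(q_D \| p) - N \mathit{KL}(q_D \| q)$ and
bounds the first term by $Z$. It then needs a second argument for the incorrect
models, for example Pinsker's inequality together with the convergence of $q_D$
to $p$. Lemma~\ref{lem:bound} removes that argument, because its negative term
measures the distance of $q$ from $p$ itself and is therefore not random.

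The closest work in technique is that of Gassiat~\cite{gassiat} and of Gassiat
and van Handel~\cite{gvh}, who bound likelihood ratios by empirical processes
of normalized densities. Taking a square root before linearizing the logarithm,
so that the Hellinger distance appears, is a standard idea~\cite{gvh,vdg}, as
is completing the square afterwards. We claim neither as new. In their general
setting, the supremum of the process over a model has to be controlled through
entropy conditions. For binary data the single statistic $Z$ dominates it for
all models. We also keep half of the Hellinger term instead of maximizing it
away, which is what lets one inequality serve both kinds of models.

The lower bound in the proof of Theorem~\ref{thr:exact} follows the common
practice of restricting the marginal likelihood to a small ball around the
truth~\cite{ggv}. Example~\ref{ex:boundary} is in the spirit of Letac and
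Massam~\cite{letac}, who showed, in a different limit, that Bayes factors of
log-linear models behave differently when the data lie on the boundary.

\section{Conclusions}
\label{sec:conclusions}

We proved that Tatti's score converges to the indicator of the smallest correct
family, using one elementary inequality and the mean of Pearson's statistic.
The proof makes no use of parameters, derivatives, or the convergence of
estimates, and so it applies unchanged to distributions with zero
probabilities. The same inequality gives the rate $N^{-1/2}$, almost sure
convergence, and, for positive distributions, the theorem for the exact
posterior.

\appendix
\section{Proofs for Section~\ref{sec:further}}

We will use Doob's submartingale inequality~\cite{williams} in the following
form. If $Y_1, Y_2, \ldots$ are the partial sums of independent, bounded
variables with mean zero, then
$P(\max_{m \le n} |Y_m| \ge \lambda) \le \E Y_n^4 / \lambda^4$ for every
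$\lambda > 0$.

\begin{proof}[Proof of Theorem~\ref{thr:as}]
Fix $t$ with $p(t) > 0$. Let $Y_n$ be the number of occurrences of $t$ among
the first $n$ transactions, minus $np(t)$. The increments have mean zero, and
their second and fourth moments are at most $1/4$. Hence
$\E Y_n^4 \le n/4 + 3n^2/16 \le n^2$, and Doob's inequality gives
\[
	P\Big(\max_{m \le 2^j} Y_m^2 \ge j^{2/3} \, 2^j\Big) \le j^{-4/3}.
\]
These bounds are summable. By the Borel--Cantelli lemma, almost surely
$Y_N^2/N \le 2j^{2/3}$ for all large $j$ and all $2^{j-1} < N \le 2^j$. The
statistic $Z$ is the sum of the finitely many terms $Y_N^2/(Np(t))$, so
$Z = O((\log N)^{2/3})$ almost surely. The error bound of
Theorem~\ref{thr:occam} is then $N^{-1/2 + o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:derive}]
A maximizer exists by compactness, and its likelihood is positive because $M$
contains the uniform distribution. Suppose that $q \ne q'$ are both maximizers.
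Then $c = \sum_t \sqrt{q(t)q'(t)}$ satisfies $0 < c < 1$. The distribution
$\sqrt{qq'}/c$ lies in $M$, as we see by averaging the parameters and passing
to the limit. Its likelihood is $c^{-N}$ times the maximum, a contradiction.

By Eq.~\ref{eq:form}, we have
$q_r(D)^{1/N} = \exp\big(\sum_{X \in \fm{M}} r_X \freq{X}\big)$. By continuity,
two datasets with the same frequencies on $\fm{M}$ define the same function
$q \mapsto q(D)^{1/N}$ on all of $M$, and so they have the same maximizer.

Finally, $p^*(D) \ge p(D) > 0$ almost surely, so Lemma~\ref{lem:bound} gives
$Nh(p,p^*)^2/2 \le 2Z$. The convergence follows from Theorem~\ref{thr:as}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:exact}]
Throughout, $c$ and $C$ denote positive constants that depend only on $p$,
$\mods$, and the priors.

We first relate the parameters to the distance $h$. Let $1_Y$ be the
transaction whose ones are exactly the items of $Y$. For a positive
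distribution $q$ and a non-empty itemset $X$, set
\[
	\rho_X(q) = \sum_{Y \subseteq X} (-1)^{|X| - |Y|} \log q(1_Y).
\]
In any model $M'$, inclusion--exclusion applied to Eq.~\ref{eq:form} shows that
$\rho_X(q_r) = r_X$ for $X \in \fm{M'}$ and $\rho_X(q_r) = 0$ otherwise.
Conversely, a positive $q$ whose $\rho_X$ vanish outside $\fm{M'}$ has the form
in Eq.~\ref{eq:form}. By continuity, if $p \in M'$, then $p = q_{r^0}$ for a
finite parameter vector $r^0$ of $M'$. Moreover, the vector $\rho(q)$ is a
smooth function of $\sqrt{q}$ near $\sqrt{p}$. So there are $\eta, L > 0$ such
that
\[
	h(p,q_r) \le \eta
	\quad\text{implies}\quad
	\|r - r^0\| \le L\, h(p,q_r).
\]

Next we bound the weight of each $M' \ne M$ from above. If $p \notin M'$, then
Lemma~\ref{lem:bound} gives $\bar{w}(M') \le p(D) e^{2Z - N\delta(M')/2}$ with
$\delta(M') > 0$. If $p \in M'$, we split the integral according to whether
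$h(p,q_r) > \eta$. The density $\pi_{M'}$ is bounded on the ball
$\|r - r^0\| \le L\eta$, so the lemma gives
\[
	\frac{\bar{w}(M')}{p(D)}
	\le e^{2Z} \Big( e^{-N\eta^2/2}
		+ C \int e^{-N\|r - r^0\|^2/(2L^2)} \, dr \Big)
	\le C e^{2Z} N^{-k(M')/2}.
\]
Since $M$ is the smallest correct model, in both cases
$\bar{w}(M') \le C p(D) e^{2Z} N^{-(k(M) + 1)/2}$.

To bound $\bar{w}(M)$ from below, let $r^0$ be the parameter vector of $p$ in
$M$, and consider the ball $\|r - r^0\| \le N^{-1/2}$. Its prior mass is at
least $cN^{-k(M)/2}$. The function $r \mapsto q_r(t)$ is smooth and positive,
so on this ball $q_r(t) \ge c$ and $|q_r(t) - p(t)| \le CN^{-1/2}$ for all $t$.
Therefore
\[
	Z(q_r)
	\le \frac{2N}{c} \sum_t
		\Big( (q_D(t) - p(t))^2 + (p(t) - q_r(t))^2 \Big)
	\le C(Z + 1).
\]
Lemma~\ref{lem:bound} with the two distributions exchanged gives
$q_r(D) \ge p(D) e^{-2Z(q_r)}$. Integrating over the ball, we obtain
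$\bar{w}(M) \ge c\, p(D) e^{-CZ} N^{-k(M)/2}$.

Combining the two bounds, every score differs from its claimed limit by at most
\[
	\sum_{M' \ne M} \frac{\bar{w}(M')}{\bar{w}(M)}
	\le \frac{Ce^{CZ}}{\sqrt{N}},
\]
which tends to $0$ almost surely by Theorem~\ref{thr:as}.
\end{proof}

\end{document}
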